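\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{The sharp order of linearization for single-population data
in a multipopulation mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
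We consider an $n$-population mean field game on the torus, with quadratic
Hamiltonians and smooth local costs, in which the initial value function of
one population is observed. We ask how many times these data must be
linearized at spatially uniform initial densities. Under a normalization of
the observed running cost, we prove that $\lceil n/2\rceil$ linearizations, taken at
nondegenerate equilibria for an open set of masses, determine the gradient of
a population's running cost wherever a chain of nonzero couplings links it to
the observed population. The costs may depend on the state and need not be
analytic. For every $n\ge2$, polynomial costs of degree at most two show that
this order is optimal. Two linearizations suffice if the cross-couplings are
nonnegative. For costs vanishing at zero density, one suffices near zero if
the observed population is directly coupled there to all the others, and
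$\lfloor n/2\rfloor+1$ also determine the terminal costs near zero if all
populations are linked to the observed one on a dense set.
\end{abstract}

\section{Introduction}

The subject of this paper is the identification of unobserved populations in a
mean field game (MFG). On the torus $\T^d=\R^d/\mathbb Z^d$, $d\ge1$, and the
time interval $(0,T)$, consider the system
\begin{equation}\label{mfg}
\begin{aligned}
&-\partial_tu_i-\Delta u_i+\tfrac12|\nabla u_i|^2=F_i(x,m),\\
&\partial_tm_i-\Delta m_i-\dv(m_i\nabla u_i)=0,\\
&u_i(x,T)=G_i(x,m(x,T)),\qquad m_i(x,0)=m_{i,0}(x),
\end{aligned}
\qquad i=1,\dots,n.
\end{equation}
A player of population $i$ has value function $u_i$ and moves with drift
$-\nabla u_i$. The populations interact because the running costs
$F=(F_1,\dots,F_n)$ and the terminal costs $G=(G_1,\dots,G_n)$ depend on the
whole vector of densities $m=(m_1,\dots,m_n)$. Models of this kind go back to
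\cite{HMC,LL}. We observe only the first population, through the map
\begin{equation}\label{data}
\cM:\ m_0\mapsto u_1(\cdot,0).
\end{equation}

These data were introduced by Ren, Soedjak and Wang \cite{RSW}. They proved
that $\cM$ determines $F$ if $G=0$ and $F$ is holomorphic, independent of $x$,
zero at zero, and satisfies $\partial F_1/\partial m_k(0)\ne0$ for all $k$.
Their proof has a notable feature. It differentiates $\cM$ at $m_0=0$ to every
order, but in each derivative only one direction is a nonconstant function.
In effect it sends a single small wave through a uniform crowd, and records the
linear response as a function of the masses of the populations.

This suggests a question: \emph{how many waves have to interact before one
population reveals the others?} Let $\Omega\subset(0,\infty)^n$ be an open set
of mass vectors, which we identify with constant densities. We say that two
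games, with data $\cM$ and $\wt\cM$, \emph{agree to order $r$ on $\Omega$} if
\begin{equation}\label{agree}
\cM(z+\eps f)-\wt\cM(z+\eps f)=O(\eps^{r+1})
\quad\text{for all } z\in\Omega,\ f\in C^\infty(\T^d;\R^n).
\end{equation}
For holomorphic costs and small masses, this says that the derivatives of the
two maps at $m_0=0$ coincide whenever at most $r$ of the directions are
nonconstant. The argument in \cite[Section 5.2]{RSW} uses $r=1$. It is not
evident that a bound on $r$ depending only on $n$ should exist for general
couplings. We find the optimal one.

\medskip
\noindent{\bf I. General couplings.}
Call population $k$ \emph{reachable} at $(x,z)$ if there is a chain
$1=i_0,i_1,\dots,i_L=k$ with
$\partial F_{i_{j-1}}/\partial z_{i_j}(x,z)\ne0$ for every $j$. Suppose that
the costs of both games are smooth and vanish at zero density, that
$\Omega=(0,\delta)^n$ with $\delta$ small, and that in the first game all
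populations are reachable on a dense subset of $\T^d\times\Omega$. Then
\begin{equation}\label{main}
\text{agreement to order }\lceil n/2\rceil
\quad\text{implies}\quad F=\wt F\ \text{ on }\T^d\times\Omega .
\end{equation}
Neither the terminal costs nor the pattern of couplings has to be known.
Theorem~\ref{thm:main} gives a pointwise version, valid also for large masses
at nondegenerate equilibria. Under the assumptions just listed, order
$\lfloor n/2\rfloor+1$ determines the terminal costs for small positive
densities as well (Theorem~\ref{thm:terminal}).

The order in \eqref{main} cannot be lowered for any $n\ge2$
(Theorem~\ref{thm:sharp}). For example, if $G=0$ and
\[
F(z)=(z_2z_3,\ z_4z_5,\ -z_4z_5,\ cz_1,\ -cz_1),
\]
then the constant $c$ is invisible to order two and is determined at order
three. More precisely, sort the populations into layers by their distance from
the observed one. The worst-case order is one plus the number of layers with
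at least two members, and this is sharp for every list of layer sizes.

\medskip
\noindent{\bf II. Special couplings.}
If $\partial F_i/\partial z_k\ge0$ for $k\ne i$, as in congestion models, order
two can replace $\lceil n/2\rceil$ in \eqref{main}, whatever the value of $n$.
Order one suffices near zero density if $\partial F_1/\partial z_k(x,0)\ne0$ for
all $x$ and all $k\ge2$. It also suffices if the running costs are analytic and
state-independent, the terminal costs vanish, and all populations are reachable
at $z=0$ (Theorem~\ref{thm:first}). Away from zero density, order one can fail
for $n\ge3$ even if all couplings are positive (Proposition~\ref{prop:GD}).

\medskip
Uniqueness of the costs from the initial value function was first proved, for
one population and holomorphic costs, by Liu, Mou and Zhang \cite{LMZ}.
State-independent costs are studied further in \cite{RSWZ}, multipopulation
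aggregation models with all components observed in \cite{LiLiuLo}, and the
field is surveyed in \cite{LLZ,Ren}. The theorem of \cite{RSW} quoted above is
the only earlier result we know that recovers different costs for different
populations from \eqref{data}. Its authors ask whether the coupling condition
can be weakened and whether state dependence can be allowed. Statement
\eqref{main} gives a sufficient condition for both, without analyticity. Our
examples show that the one-wave data used in their proof are not enough for
this.

Several of our tools are classical. Linearization in inverse problems is due to
Isakov \cite{Isakov}, linearization at a family of constant solutions appears
in \cite{Sun}, and higher-order linearization was developed in
\cite{KLU,FO,LLLS}. Our oscillatory initial densities adapt boundary
determination for the Calder\'on problem \cite{KV,SU}. The role of parallel
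paths is familiar from the identification of finite-dimensional networks
\cite{HGB}, where nonlinearity is known to resolve ambiguities of the linear
theory \cite{VH,AVHM}. The additional ingredient here is a Doppler effect. The
drift of an unobserved population shifts the phase of a short wave that it
carries, and the shift can be read from $u_1$. That population then becomes a
new observer, at the price of one order of linearization. We show that this
price has to be paid only at layers with at least two members.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:forward}
constructs the oscillatory solutions. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:first} treats first-order data, and Section~\ref{sec:end}
lists what remains open.

\section{Notation and assumptions}\label{sec:notation}

Fix $\alpha\in(0,1)$, let $Q=\T^d\times[0,T]$, and set
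\[
X=[C^{2+\alpha,1+\alpha/2}(Q)]^{2n},\qquad
Y=[C^{\alpha,\alpha/2}(Q)]^{2n}\times[C^{2+\alpha}(\T^d)]^{2n}.
\]
All costs belong to $C^\infty(\T^d\times\R^n;\R^n)$. We write
$\partial_k=\partial/\partial z_k$, $D_z$ for the Jacobian in $z$, $\nabla$ for
the gradient in $x$, and $\be_k$ for the standard basis of $\R^n$. Quantities
of the second game carry a tilde, and a bar denotes a difference, as in
$\bar F=F-\wt F$. Our normalization is
\begin{equation}\label{N}
\Omega\text{ is connected, and }\bar F_1(\cdot,z_*)
\text{ is constant for some }z_*\in\overline\Omega .
\end{equation}
On a connected $\Omega$, it holds for all state-independent costs. It also
holds for $\Omega_\delta=(0,\delta)^n$ if $F_1(x,0)=\wt F_1(x,0)=0$.

\begin{definition}
The \emph{coupling graph} at $(x,z)$ has vertices $1,\dots,n$ and an edge
$i\to k$ whenever $\partial_kF_i(x,z)\ne0$. The length of a shortest path from
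$1$ to $k$ is denoted by $\lambda_k$, with $\lambda_1=0$, and $\lambda_k=\infty$
if $k$ is not reachable. The \emph{layers} are $V_L=\{k:\lambda_k=L\}$. A layer
is \emph{wide} if it has at least two members, and $N_L$ is the number of wide
layers among $V_1,\dots,V_L$. A point $(x,z)$ is \emph{regular} if the graph is
constant near it.
\end{definition}

The graph always refers to the first game. The nonregular points form a finite
union of boundaries of open sets, so the regular points are open and dense.
Reachability of a given population is an open condition. Since $1+2N_L\le n$,
\begin{equation}\label{count}
1+N_L\le\lceil n/2\rceil .
\end{equation}

\section{The forward problem and its oscillatory linearization}
\label{sec:forward}

\subsection{Local well-posedness}

Write \eqref{mfg} as $\mathcal N(u,m)=(0,0,0,m_0)$. The four components of the
smooth map $\mathcal N:X\to Y$ are the residuals of the two equations, the
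function $u(T)-G(\cdot,m(T))$, and $m(0)$. An equilibrium $(u,m)\in X$ is
\emph{nondegenerate} if $D\mathcal N(u,m):X\to Y$ is an isomorphism.

\begin{lemma}\label{lem:wp}
A nondegenerate equilibrium with constant initial density $z$ lies on a locally
unique smooth branch $m_0\mapsto(u,m)\in X$ of nondegenerate equilibria, defined
for $m_0$ near $z$ in $C^{2+\alpha}$. If $m_0=z+\eps f$ with $f$ smooth, then
$(u,m)$ is smooth in $(x,t,\eps)$ for $0\le t<T$ and $\eps$ small.
\end{lemma}

\begin{proof}
The first assertion is the inverse function theorem. For the second we use
Schauder estimates \cite[Chapter IV]{LSU}. Suppose that $(u,m)$ has parabolic
H\"older regularity $k+\alpha$, $k\ge2$, on $[0,T']$. The backward equation
gives regularity $k+1+\alpha$ for $u$ on $[0,T'']$ for every $T''<T'$. The
forward equation, whose initial value is smooth, then gives the same for $m$.
This argument can be iterated, and it applies successively to the
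$\eps$-derivatives, with locally uniform bounds.
\end{proof}

In \eqref{agree} it is understood that, for each $z\in\Omega$, a nondegenerate
equilibrium of each game has been chosen, and that $\cM$ and $\wt\cM$ are
defined near $z$ by the corresponding branches. The error is measured in
$C^{2+\alpha}$. By the maximum principle, the densities are positive.

If $F(x,0)=G(x,0)=0$, then $(u,m)=(0,0)$ is an equilibrium. It is
nondegenerate, because its linearization is solved by one forward and then one
backward heat equation; compare \cite[Theorem 3.1]{LMZ}. By the
\emph{small-mass setting} we mean that the costs of both games vanish at $z=0$,
that $\Omega=\Omega_\delta$ with $\delta$ small, and that the branches through
$(0,0)$ are used. Nondegeneracy and \eqref{N} are then automatic, and
$\|(u,m)\|_X\le C|z|$ for $m_0=z$.

\subsection{Linearization in an oscillatory direction}

Fix $z\in\Omega$ and a smooth $f$, and let $(u,m)$ be the equilibrium with
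$m_0=z+\eps f$. Put
\[
p_l=\nabla u_l,\qquad q_l=\nabla u_l+2\nabla\log m_l,\qquad
J_{lk}=m_k\,\partial_kF_l(x,m).
\]
The derivative $(v,\mu)$ of the branch at $z+\eps f$ in a direction $g$, which
may be complex, has $\mu(0)=g$ and satisfies
\begin{equation}\label{lin}
\begin{aligned}
-\partial_tv_l-\Delta v_l+p_l\cdot\nabla v_l
 &=\textstyle\sum_k\partial_kF_l(x,m)\mu_k,\\
\partial_t\mu_l-\Delta\mu_l-\dv(\mu_lp_l)&=\dv(m_l\nabla v_l).
\end{aligned}
\end{equation}
We set $a_l=-v_l/2$ and $b_l=\mu_l/m_l+v_l/2$. These are the relative
variations of the Hopf--Cole variables $e^{-u_l/2}$ and $m_le^{u_l/2}$; see
\cite{Gueant}. System \eqref{lin} becomes
\begin{equation}\label{ab}
\begin{aligned}
-\partial_ta_l-\Delta a_l+p_l\cdot\nabla a_l&=-\tfrac12(J(a+b))_l,\\
\partial_tb_l-\Delta b_l-q_l\cdot\nabla b_l&=-\tfrac12(J(a+b))_l.
\end{aligned}
\end{equation}

Choose $\gamma\in\R^n$, a coordinate $x_\nu$, and $h>0$ with
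$h^{-1}\in2\pi\mathbb N$. We take
\begin{equation}\label{g}
g_l=(z_l+\eps f_l)\,\gamma_l\,e^{\ii x_\nu/h}
\end{equation}
and look for $(a,b)=e^{\ii x_\nu/h}(A,B)(x,\tau)$, where $\tau=t/h^2$. With
$\cD=2\ii\partial_{x_\nu}+h\Delta$ and
$E[p]=\ii p^{(\nu)}+h\,p\cdot\nabla$, where $p^{(\nu)}$ is the $\nu$-th
component of $p$, we obtain
\begin{equation}\label{AB}
\begin{aligned}
(1-\partial_\tau)A_l&=h(\cD-E[p_l])A_l-\tfrac12h^2(J(A+B))_l,\\
(1+\partial_\tau)B_l&=h(\cD+E[q_l])B_l-\tfrac12h^2(J(A+B))_l,\\
(A+B)|_{\tau=0}&=\gamma .
\end{aligned}
\end{equation}
We read \eqref{AB} as an identity of formal power series in $h$, replacing
$p,q,J$ by their Taylor series in $t=h^2\tau$.

Let $\mathcal P$ be the space of polynomials in $\tau$ multiplied by
$e^{-\tau}$. The operator $1-\partial_\tau$ is bijective on $\mathcal P$, and
$1+\partial_\tau$ is surjective with kernel spanned by $e^{-\tau}$. Hence the
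problem
\begin{equation}\label{model}
(1-\partial_\tau)A=w_1,\qquad(1+\partial_\tau)B=w_2,\qquad
(A+B)(0)\text{ prescribed},
\end{equation}
is uniquely solvable in $\mathcal P$. If $w_1=w_2=w$ and $(A+B)(0)=0$, then
$(1-\partial_\tau^2)(A+B)=2w$, so that
\begin{equation}\label{green}
A(0)=\int_0^\infty e^{-\tau}w\,d\tau,\qquad A+B=2\Gamma w,
\end{equation}
where
\[
\Gamma w(\tau)=\frac12\int_0^\infty
\big(e^{-|\tau-\sigma|}-e^{-\tau-\sigma}\big)w(\sigma)\,d\sigma .
\]
The kernel of $\Gamma$ is positive. This will guarantee that the constants in
our expansions do not vanish.

\begin{lemma}\label{lem:wkb}
System \eqref{AB} has a unique formal solution $(A,B)$ whose coefficients lie
in $\mathcal P$ and depend smoothly on $(x,\eps)$. It satisfies
\begin{equation}\label{lead}
A=O(h^2),\qquad B=\gamma e^{-\tau}+O(h),\qquad
A|_{\tau=0}=-\tfrac14h^2J|_{t=0}\,\gamma+O(h^3).
\end{equation}
If $A^K$ is the truncation of $A$ after $h^K$, then the true solution with
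direction \eqref{g} satisfies
\begin{equation}\label{asym}
a(\cdot,0)=e^{\ii x_\nu/h}A^K|_{\tau=0}+O(h^{K-3})\quad\text{in }C^2(\T^d)
\end{equation}
as $h\to0$, and the same estimate holds for each derivative in $\eps$.
\end{lemma}

\begin{proof}
The right-hand sides of the differential equations in \eqref{AB} contain a
factor $h$. The coefficients are therefore found recursively from
\eqref{model}, and the first three steps give \eqref{lead}.

Let $\chi(t)$ be smooth, equal to one near $0$, and zero for $t\ge T/2$. Insert
$\chi e^{\ii x_\nu/h}(A^K,B^K)$ into \eqref{ab}. By Taylor's formula, the
residual is bounded by $Ch^{K-1}(1+\tau)^Ce^{-\tau}$; the terms containing
$\chi'$ are exponentially small. One derivative in $x$ or $t$ costs at most
$h^{-2}$, and derivatives in $\eps$ cost nothing. The initial and terminal
conditions hold exactly. Returning to the variables $(v,\mu)$, we have a
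residual of size $O(h^{K-3})$ in $Y$, together with its $\eps$-derivatives. The
inverse of $D\mathcal N(u,m)$ is smooth in $\eps$ and independent of $h$.
Applying it proves \eqref{asym}.
\end{proof}

\section{Reconstructing $(F,G)$ from data of finite order}\label{sec:upper}

\subsection{Running costs}

Fix a regular point of $\T^d\times\Omega$ and an open neighborhood
$W=\omega\times\Omega'$ of it on which the graph is constant. We say that
population $l$ is
\begin{itemize}
\item \emph{known} if $\nabla_{x,z}\bar F_l=0$ on $W$;
\item \emph{matched to order $s$} if, for all $z\in\Omega'$ and all smooth $f$,
the equilibria with $m_0=z+\eps f$ satisfy
$\partial_\eps^j\nabla\bar u_l(x,0)|_{\eps=0}=0$ for $x\in\omega$ and
$0\le j\le s$.
\end{itemize}
We compute in the ring $\cR_s=C^\infty(\omega;\mathbb C)[\eps]/(\eps^s)$. That
is, we restrict to $\omega$ and retain the Taylor coefficients in $\eps$ of
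degree less than $s$.

\begin{lemma}\label{lem:observer}
If population $i$ is matched to order $s\ge1$, then $\bar A_i|_{\tau=0}=0$ in
$\cR_s[[h]]$ for all $z\in\Omega'$ and all $f,\gamma,\nu$. In particular,
$D_z\bar F_i=0$ on $W$.
\end{lemma}

\begin{proof}
Let $\Psi(m_0)=\nabla\bar u_i(\cdot,0)|_\omega$. By polarization, the
derivatives of $\Psi$ at $z$ of order at most $s$ vanish on smooth directions.
Hence $D\Psi(z+\eps f)[g]=O(\eps^s)$ for the direction \eqref{g} and each $h$.
Since $K$ is arbitrary in \eqref{asym}, it follows that
$(\ii+h\partial_{x_\nu})\bar A_i|_{\tau=0}=0$ in $\cR_s[[h]]$. The operator
$\ii+h\partial_{x_\nu}$ is invertible on formal series. This proves the first
assertion, and the second follows from \eqref{lead} at $\eps=0$.
\end{proof}

The next lemma passes from one layer to the next. Its three parts come from
three consecutive powers of $h$.

\begin{lemma}\label{lem:layer}
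Let $L\ge1$ and $s\ge1$. Suppose that every population in
$V_0\cup\dots\cup V_{L-1}$ is known and matched to order $s-1$, and that one of
them, $i$, is matched to order $s$. For $k\in V_L$ define
\[
\pi_k(x,z)=\big[(D_zF(x,z)\diag z)^{L-\lambda_i}\big]_{ik}.
\]
\begin{enumerate}
\item[(a)] If $\pi_k$ has no zero in $W$, then $k$ is matched to order $s-1$.
\item[(b)] If all of $V_L$ is matched to order $0$, then
$\sum_{k\in V_L}\pi_kD_z\bar F_k=0$ on $W$.
\item[(c)] If all of $V_L$ is matched to order $0$ and $D_z\bar F_l=0$ on $W$
for all $l\in V_L$, then $\pi_k\nabla\bar F_k=0$ on $W$ for each $k\in V_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z\in\Omega'$, $f$ and $\nu$. We treat the three parts together, with the
following choices:
\[
\begin{array}{c|cccc}
\text{part}&c&\theta&\text{ring}&\gamma\\\hline
\text{(a)}&1&0&\cR_s&\be_k\\
\text{(b)}&2&1&\cR_1&\text{arbitrary}\\
\text{(c)}&3&1&\cR_1&\be_k
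\end{array}
\]
All $O$-symbols in this proof refer to formal series over the indicated ring.
Define the height of population $l$ by $\kappa_l=\max(L-\lambda_l,-1)$. By the
definition of the layers,
\begin{equation}\label{tri}
\partial_jF_l=0\text{ on }W\quad\text{whenever }\kappa_j<\kappa_l-1 .
\end{equation}

\textbf{Step I.} We first compare the two equilibria near $t=0$. We claim that
\begin{equation}\label{contact}
\bar p_l=O(t^{2\kappa_l+\theta}),\qquad
\bar m_l=O(t^{2\kappa_l+\theta+1})\qquad(\kappa_l\ge0).
\end{equation}
Subtracting the equations gives
\begin{align}
\partial_t\bar m_l&=\Delta\bar m_l+\dv(\bar m_lp_l+\wt m_l\bar p_l),
\label{dm}\\
\partial_t\bar p_l&=-\Delta\bar p_l
+\tfrac12\nabla\big((p_l+\wt p_l)\cdot\bar p_l\big)
-\nabla\big(F_l(x,m)-\wt F_l(x,\wt m)\big).\label{dp}
\end{align}
Since $\bar m_l(0)=0$, equation \eqref{dm} shows that $\bar p_l=O(t^\sigma)$
implies $\bar m_l=O(t^{\sigma+1})$. It is therefore enough to prove, by
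induction on $\sigma\ge0$, that
$\bar p_l=O(t^{\min(\sigma,\,2\kappa_l+\theta)})$ for all $l$ with
$\kappa_l\ge0$.

This is trivial for $\sigma=0$. For $\kappa_l=0$ it is trivial in (a) and is a
hypothesis in (b) and (c). Let $\kappa_l\ge1$. Then $l$ is known, so $\wt F_l$
can be replaced by $F_l$ in \eqref{dp}. By \eqref{tri}, the series
$F_l(x,m)-F_l(x,\wt m)$ lies in the ideal generated by the $\bar m_j$ with
$\kappa_j\ge\kappa_l-1$. By the induction hypothesis, the right-hand side of
\eqref{dp} is thus $O(t^{\min(\sigma,\,2\kappa_l+\theta-1)})$. Also
$\bar p_l(0)=0$, because $l$ is matched to order $s-1$. This completes the
induction.

It follows from \eqref{contact} and \eqref{tri} that
\begin{equation}\label{contact2}
\bar q_l=O(t^{2\kappa_l+\theta})\quad(\kappa_l\ge0),\qquad
\bar J_{lj}=O(t^{2\kappa_l+\theta-1})\quad(\kappa_l\ge1,\ 1\le j\le n).
\end{equation}

\textbf{Step II.} The difference $(\bar A,\bar B)$ solves system \eqref{AB} for
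the first game, with $(\bar A+\bar B)|_{\tau=0}=0$ and with the additional
sources
\[
S^A_l=-hE[\bar p_l]\wt A_l-\tfrac12h^2(\bar J(\wt A+\wt B))_l,\qquad
S^B_l=hE[\bar q_l]\wt B_l-\tfrac12h^2(\bar J(\wt A+\wt B))_l .
\]
We claim that $S_l=(S_l^A,S_l^B)$ satisfies
\begin{equation}\label{source}
S_l=O(h^{2\kappa_l+c+1})\quad(l\notin V_L),\qquad
S_l=h^c\hat S_l+O(h^{c+1})\quad(l\in V_L),
\end{equation}
where
\begin{equation}\label{shat}
\hat S_l=
\begin{cases}
\ii\gamma_l\,\partial_{x_\nu}\bar u_l(x,0)\,e^{-\tau}\,(0,1)
 &\text{in (a)},\\[2pt]
-\frac12\big(D_z\bar F_l(x,z)\diag(z)\gamma\big)\,e^{-\tau}\,(1,1)
 &\text{in (b)},\\[2pt]
-\ii\gamma_l\,\partial_{x_\nu}\bar F_l(x,z)\,\tau e^{-\tau}\,(0,1)
 &\text{in (c)}.
\end{cases}
\end{equation}
If $\kappa_l\ge1$, then \eqref{contact}, \eqref{contact2} and $t=h^2\tau$ give
$S_l=O(h^{4\kappa_l+2\theta})$, and $4\kappa_l+2\theta\ge2\kappa_l+c+1$ in all
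three cases. If $\kappa_l=-1$, we need $S_l=O(h^{c-1})$. This is clear for
$c\le2$. For $c=3$ it holds because $\gamma_l=0$, so that $\wt A_l$ and
$\wt B_l$ are $O(h)$ by \eqref{lead}.

Now let $l\in V_L$. In (a), the claim follows from \eqref{lead} and
$\bar q_l(0)=\nabla\bar u_l(0)$. In (b), we have $\bar p_l,\bar q_l=O(t)$, so the
drift terms are $O(h^3)$ and only the term with $\bar J$ remains. In (c), we have
in addition $\bar J_{lj}=O(t)$, so the terms with $\bar J$ are $O(h^4)$. Moreover
$\bar m_l=O(t^2)$, and \eqref{dp} gives
$\bar q_l=-t\nabla\bar F_l(x,z)+O(t^2)$. This proves \eqref{source} and
\eqref{shat}.

\textbf{Step III.} Divide the unknowns $\bar A_l,\bar B_l$ and their equations
by $h^{2\kappa_l+c}$. The entry $J_{lj}$ now carries the factor
$h^{2+2\kappa_j-2\kappa_l}$. By \eqref{tri}, only nonnegative exponents occur,
and the exponent is zero exactly when $\kappa_j=\kappa_l-1$. At leading order
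the rescaled system is therefore
\begin{equation}\label{cascade}
\begin{aligned}
(1-\partial_\tau)\hat A_l
 &=-\tfrac12\textstyle\sum_{\kappa_j=\kappa_l-1}J_{lj}|_{t=0}\,\hat\rho_j
 +\hat S^A_l,\\
(1+\partial_\tau)\hat B_l
 &=-\tfrac12\textstyle\sum_{\kappa_j=\kappa_l-1}J_{lj}|_{t=0}\,\hat\rho_j
 +\hat S^B_l,
\end{aligned}
\qquad \hat\rho_l|_{\tau=0}=0,
\end{equation}
where $\hat\rho=\hat A+\hat B$ and $\hat S_l=0$ for $l\notin V_L$. This system
is triangular with respect to height. By \eqref{model}, its homogeneous version
has only the zero solution. The rescaled unknowns thus contain no negative
power of $h$, since the coefficient of the lowest such power would solve the
homogeneous system. Their constant terms solve \eqref{cascade}.

At height $-1$ the solution is zero. At height $0$, direct integration gives
\begin{equation}\label{rho}
\hat\rho_l=
\begin{cases}
\ii\gamma_l\,\partial_{x_\nu}\bar u_l(x,0)\,\tau e^{-\tau}&\text{in (a)},\\[2pt]
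-\frac12\big(D_z\bar F_l(x,z)\diag(z)\gamma\big)\,\tau e^{-\tau}
 &\text{in (b)},\\[2pt]
-\frac{\ii}2\gamma_l\,\partial_{x_\nu}\bar F_l(x,z)\,\tau^2e^{-\tau}
 &\text{in (c)}.
\end{cases}
\end{equation}
At positive heights we use \eqref{green}. Every path of length $\kappa_i$ from
$i$ to $V_L$ descends by exactly one height at each step. The coefficient of
$h^{2\kappa_i+c}$ in $\bar A_i|_{\tau=0}$ is consequently
\begin{equation}\label{key}
\frac{(-1)^{\kappa_i}}2\sum_{l\in V_L}\pi_l(x,z+\eps f(x))
\int_0^\infty e^{-\tau}\,\Gamma^{\kappa_i-1}\hat\rho_l\,d\tau .
\end{equation}
It vanishes by Lemma~\ref{lem:observer}. The numbers
$\int_0^\infty e^{-\tau}\Gamma^{\kappa_i-1}(\tau^je^{-\tau})\,d\tau$, $j=1,2$,
are positive. Substituting \eqref{rho} and varying $\gamma$ or $\nu$ proves (b)
and (c). In (a) we obtain $\pi_k(x,z+\eps f)\nabla\bar u_k(x,0)=0$ in $\cR_s$,
and the first factor is invertible in this ring.
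\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let two games with smooth costs satisfy \eqref{N} and agree to order $r$ on
$\Omega$, at nondegenerate equilibria. Let population $k$ be reachable at
$(x_0,z_0)\in\T^d\times\Omega$. Then
\[
\nabla_{x,z}F_k(x_0,z_0)=\nabla_{x,z}\wt F_k(x_0,z_0)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $r\ge\lceil n/2\rceil$;
\item[(ii)] $(x_0,z_0)$ is regular and $r\ge1+N_{\lambda_k}$;
\item[(iii)] $r\ge2$ and $\partial_jF_l\ge0$ on $\T^d\times\Omega$ for all
$j\ne l$.
\end{enumerate}
In the small-mass setting, if all populations are reachable on a dense subset
of $\T^d\times\Omega_\delta$, then either (i) or (iii) implies $F=\wt F$ on
$\T^d\times\Omega_\delta$.
\end{theorem}

\begin{proof}
Population $1$ is matched to order $r\ge1$ near every regular point. By
Lemma~\ref{lem:observer} and continuity, $D_z\bar F_1=0$ on
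$\T^d\times\Omega$. By \eqref{N}, $\bar F_1$ is constant there, so population
$1$ is known.

\textbf{Step I.} We begin with (ii). Choose $W$ around $(x_0,z_0)$. We prove by
induction on $L=1,\dots,\lambda_k$ that
\begin{equation}\label{ind}
\text{every population in $V_L$ is known and matched to order }r-1-N_{L-1}.
\end{equation}
Put $s=r-N_{L-1}\ge1$. Let $V_j$ be the last wide layer before $V_L$, with
$j=0$ if there is none. Then $V_j$ is matched to order $s$. Indeed, $s=r$ if
$j=0$, and otherwise $r-1-N_{j-1}=r-N_j=s$. All the layers before $V_L$ are
known and matched to order $s-1$.

Given $l\in V_L$, take a shortest path from $1$ to $l$, and let $i$ be its
vertex in $V_j$. Each layer strictly between $V_j$ and $V_L$ has one member.
There is thus exactly one path of length $L-j$ from $i$ to $l$. For this choice
of $i$, the function $\pi_l$ is a single product of factors without zeros in
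$W$. By Lemma~\ref{lem:layer}(a), population $l$ is matched to order $s-1$.
This applies to every $l\in V_L$.

If $V_L$ is wide, then $s-1=r-N_L\ge1$, and Lemma~\ref{lem:observer} gives
$D_z\bar F_l=0$ on $W$ for all $l\in V_L$. If $V_L=\{l\}$, the sum in
Lemma~\ref{lem:layer}(b) has one term, and the same conclusion follows. In both
cases Lemma~\ref{lem:layer}(c), with the population $i$ chosen for $l$, gives
$\nabla\bar F_l=0$ on $W$. This proves \eqref{ind}.

\textbf{Step II.} In case (i), approximate $(x_0,z_0)$ by regular points at
which $k$ is reachable. By \eqref{count}, case (ii) applies at each of them, and
we pass to the limit.

\textbf{Step III.} In case (iii), we may again assume that the point is regular.
Take $i=1$ and $s=2$ at every layer. For $l\in V_L$, the function $\pi_l$ is a
nonempty sum over shortest paths. These paths use only off-diagonal entries, so
$\pi_l>0$ on $W$. Applying Lemma~\ref{lem:layer}(a),
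Lemma~\ref{lem:observer} and Lemma~\ref{lem:layer}(c) in turn, we find by
induction that every layer is known and matched to order one.

The last assertion follows by continuity and from $\bar F(x,0)=0$.
\end{proof}

\begin{remark}
If $F$ is real analytic in $(x,z)$, the density assumption says only that each
population can be reached from $1$ along edges $i\to k$ with
$\partial_kF_i\not\equiv0$. These derivatives may vanish at zero density to any
order.
\end{remark}

\subsection{Terminal costs}

To reach time $T$ we use a uniqueness lemma of Agmon--Nirenberg type \cite{AN}.
We include the short proof.

\begin{lemma}\label{lem:cauchy}
Let $\mathcal A=\diag(-\Delta I_n,\Delta I_n)$. If $w\in X$ satisfies $w(0)=0$
and $|\partial_tw-\mathcal Aw|\le C|w|$ on $Q$, then $w=0$.
\end{lemma}

\begin{proof}
Let $T'<T$, let $\chi(t)$ be smooth with $\chi=1$ on $[0,T']$ and $\chi(T)=0$,
and put $y=e^{\beta(T-t)^2}\chi w$. Since $\mathcal A$ is symmetric and $y$
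vanishes at both ends, we have, in $L^2(Q)$,
\[
\|\partial_ty+(2\beta(T-t)-\mathcal A)y\|^2
\ge2\langle\partial_ty,(2\beta(T-t)-\mathcal A)y\rangle=2\beta\|y\|^2 .
\]
The left-hand side equals $\|e^{\beta(T-t)^2}(\partial_t-\mathcal A)(\chi w)\|^2$,
which is at most $2C^2\|y\|^2+C'e^{2\beta(T-T')^2}$. Letting $\beta\to\infty$
gives $w=0$ on $[0,T']$.
\end{proof}

\begin{theorem}\label{thm:terminal}
In the small-mass setting, suppose that all populations are reachable on a
dense subset of $\T^d\times\Omega_\delta$, and that the games agree to order
$\lfloor n/2\rfloor+1$. Then $(F,G)=(\wt F,\wt G)$ on
$\T^d\times\Omega_{\delta'}$ for some $\delta'>0$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $F=\wt F$ on $\T^d\times\Omega_\delta$. If
$V_L\ne\emptyset$ and $L\ge1$, then $2+2N_{L-1}\le n$, so the order in
\eqref{ind} is at least one. By density and continuity, the map
$m_0\mapsto\nabla\bar u(\cdot,0)$ and its first derivative in smooth directions
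vanish at every $z\in\Omega_\delta$.

Take $m_0=z\in\Omega_\delta$ so small that $m$ and $\wt m$ take values in
$\Omega_\delta$. The functions $\phi_l=e^{-u_l/2}$ and $\psi_l=m_le^{u_l/2}$
satisfy
\[
\partial_t\phi_l+\Delta\phi_l=\tfrac12F_l(x,m)\phi_l,\qquad
\partial_t\psi_l-\Delta\psi_l=-\tfrac12F_l(x,m)\psi_l,\qquad m_l=\phi_l\psi_l .
\]
After adding a constant vector to $\wt u$, the second game yields a solution of
the same equations with the same initial values. By Lemma~\ref{lem:cauchy},
$m=\wt m$ and $\bar u$ is constant on $Q$.

The two systems \eqref{lin} at $z$ now have the same coefficients. For a smooth
real direction we have $\bar\mu(0)=0$, and $\bar v(0)$ is constant. Subtract this
constant from $\bar v$ and apply Lemma~\ref{lem:cauchy} to
$(\phi_l\bar a_l,\psi_l\bar b_l)_l$, which solves the linearization of the last
display. We find that $\mu=\wt\mu$ and that $\bar v$ is constant on $Q$. The
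terminal conditions then show that $\Theta(x)\mu(x,T)$ is independent of $x$,
where $\Theta(x)=D_z\bar G(x,m(x,T))$.

For a smooth scalar function $\zeta$, let $M_\zeta(x)$ be the matrix whose
$j$-th column is $\mu(x,T)$ for the direction $\zeta\be_j$. Then
$M_\zeta=(e^{T\Delta}\zeta)I+O(|z|)$, and $\Theta M_\zeta$ is a constant matrix
$C_\zeta$. Take $\zeta=\cos2\pi x_1$ and points $x,x'$ with $\zeta(x)=1$ and
$\zeta(x')=-1$. Since $\Theta=C_1M_1^{-1}$, we get
\[
C_1\big[(M_1^{-1}M_\zeta)(x)-(M_1^{-1}M_\zeta)(x')\big]=0 .
\]
The bracket is $2e^{-4\pi^2T}I+O(|z|)$. Thus $C_1=0$ and $\Theta=0$ for all
small $z\in\Omega_\delta$.

Finally, the map $z\mapsto m(x,T)$ fixes $0$ and has derivative $I$ there. By the
maximum principle it preserves the sign of each coordinate. The image of the
small positive vectors therefore contains some $\Omega_{\delta'}$, with
$\delta'$ independent of $x$. Hence $D_z\bar G=0$ on
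$\T^d\times\Omega_{\delta'}$, and $\bar G(x,0)=0$ completes the proof.
\end{proof}

\section{Optimality of the order}\label{sec:lower}

We now show that every wide layer can cost a full order. In the examples, the
costs within a wide layer add up to zero, and the preceding layer feels only the
product of its densities.

\begin{theorem}\label{thm:sharp}
Let $L\ge1$, let $n_1,\dots,n_L$ be positive integers, and put
$n=1+n_1+\dots+n_L$ and $N=\#\{j:n_j\ge2\}$. There are state-independent
polynomial costs $F,\wt F$ vanishing at zero such that, with $G=\wt G=0$:
\begin{enumerate}
\item[(i)] at every $z\in(0,\infty)^n$, both games have the same strongly
connected graph, with layers of sizes $1,n_1,\dots,n_L$;
\item[(ii)] $D_zF_k(z)\ne D_z\wt F_k(z)$ for all $z$ and all $k\in V_L$;
\item[(iii)] in the small-mass setting, the games agree to order $N$.
\end{enumerate}
In particular, for every $n\ge2$ there are such costs, of degree at most two,
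that agree to order $\lceil n/2\rceil-1$.
\end{theorem}

\begin{proof}
Split the populations into sets $V_0=\{1\},V_1,\dots,V_L$ of the given sizes.
Choose nonzero real numbers $\eta_l$ such that $\sum_{l\in V_j}\eta_l=0$
whenever $|V_j|\ge2$. Define
\begin{gather*}
F_l=\wt F_l=\eta_l\prod_{k\in V_{j+1}}z_k\quad(l\in V_j,\ j<L),\\
F_l=\eta_lz_1,\qquad\wt F_l=2\eta_lz_1\quad(l\in V_L).
\end{gather*}
Properties (i) and (ii) are immediate.

Let $m_0=z+\eps f$. At $\eps=0$ the equilibrium is $m=z$, $u=(T-t)F(z)$, and
similarly for the second game. Put $y_l=\log m_l$. In both games, the spatial
derivatives of $u_l$ and $y_l$ of orders one and two are $O(\eps)$. Here and
below, functions are measured in $C^{2+\alpha,1+\alpha/2}$, and their spatial
derivatives and source terms in $C^{\alpha,\alpha/2}$. Set
\[
Z_j=\sum_{l\in V_j}y_l,\qquad s_j=1+\#\{i>j:n_i\ge2\}.
\]
We prove by descending induction on $j$ that
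\begin{equation}\label{ladder}
\nabla\bar u_l,\ \Delta\bar u_l,\ \bar y_l=O(\eps^{s_j})\qquad(l\in V_j).
\end{equation}
For $j=L$ we have $s_L=1$, and \eqref{ladder} is clear. Assume that it holds
for some $j\ge1$.

We first show that $\bar Z_j=O(\eps^{s_{j-1}})$. If $n_j=1$, this is
\eqref{ladder}. If $n_j\ge2$, the costs cancel when we add the equations of the
layer. In both games, $U_j=\sum_{l\in V_j}u_l$ and $Z_j$ therefore satisfy
\begin{align*}
-\partial_tU_j-\Delta U_j&=-\tfrac12\sum_{l\in V_j}|\nabla u_l|^2,\\
\partial_tZ_j-\Delta Z_j&=\Delta U_j
 +\sum_{l\in V_j}\nabla y_l\cdot\nabla(y_l+u_l).
\end{align*}
Moreover $\bar U_j(T)=0$ and $\bar Z_j(0)=0$. Each factor in the quadratic terms
is $O(\eps)$, and its difference between the games is $O(\eps^{s_j})$. Schauder
estimates give first $\bar U_j=O(\eps^{s_j+1})$ and then
$\bar Z_j=O(\eps^{s_j+1})=O(\eps^{s_{j-1}})$.

For $l\in V_{j-1}$ we now have
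\[
-\partial_t\bar u_l-\Delta\bar u_l
+\tfrac12\nabla(u_l+\wt u_l)\cdot\nabla\bar u_l
=\eta_l\big(e^{Z_j}-e^{\wt Z_j}\big),\qquad\bar u_l(T)=0 .
\]
Thus $\bar u_l=O(\eps^{s_{j-1}})$. Equation \eqref{dm} gives the same bound for
$\bar m_l$, and hence for $\bar y_l$. This completes the induction. Its last step
gives $\bar u_1=O(\eps^{s_0})=O(\eps^{N+1})$, which is (iii).

For the final assertion, take $\lceil n/2\rceil-1$ layers of size two, and one
further layer of size one if $n$ is even.
\end{proof}

Thus the orders in Theorem~\ref{thm:main}(i) and (ii) are optimal. For odd
$n\ge3$, so is the order in Theorem~\ref{thm:terminal}.

\section{Reconstructions from first-order data}\label{sec:first}

We return to the one-wave data used in \cite{RSW}. Their analysis rests on the
classical link between the Gibbs--Duhem relation of thermodynamics and
homogeneity. The cyclic summation of Taylor coefficients in
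\cite[Section 5.2]{RSW} can be read as its power series form.

\begin{lemma}\label{lem:GD}
If smooth functions $H_k(w)$ satisfy $\sum_kw_k\,dH_k=0$ on an open set, then
$\sum_kw_k\,\partial H_l/\partial w_k=0$ there for every $l$.
\end{lemma}

\begin{proof}
The function $\sum_kw_kH_k$ has gradient $H$. The Jacobian of $H$ is therefore
symmetric, and the conclusion is the transpose of the hypothesis.
\end{proof}

\subsection{Small masses}

\begin{theorem}\label{thm:first}
In the small-mass setting, let two games agree to order one.
\begin{enumerate}
\item[(a)] If $\partial_kF_1(x,0)\ne0$ for all $x$ and all $k\ge2$, then
$F=\wt F$ on $\T^d\times\Omega_{\delta'}$ for some $\delta'>0$.
\item[(b)] If $F,\wt F$ are state-independent and real analytic on $\R^n$,
$G=\wt G=0$, and every population is reachable at $z=0$, then $F=\wt F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As in the proof of Theorem~\ref{thm:main}, $\bar F_1=0$ on
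$\T^d\times\Omega_\delta$. For small $z$ we have $V_1=\{2,\dots,n\}$. Apply
Lemma~\ref{lem:layer}(a) and (b) with $L=s=i=1$. At regular points, and then by
continuity for all $x$ and all small positive $z$, we obtain
\begin{equation}\label{GD}
\sum_{k\ge2}z_k\,\partial_kF_1(x,z)\,D_z\bar F_k(x,z)=0 .
\end{equation}
Fix $x$. Put $w_1=z_1$, $H_1=0$, and, for $k\ge2$,
\[
w_k=z_k\frac{\partial_kF_1(x,z)}{\partial_kF_1(x,0)},\qquad
H_k=\partial_kF_1(x,0)\,\bar F_k(x,z).
\]
The map $z\mapsto w$ is a diffeomorphism near zero, uniformly in $x$, and it
preserves the signs of the coordinates. In these coordinates \eqref{GD} reads
$\sum_kw_k\,dH_k=0$. By Lemma~\ref{lem:GD}, $H$ is constant along the rays of the
positive orthant near zero. Since $H(0)=0$, the claim follows.

(b) At $\eps=0$ we have $p=q=0$ and $J=D_zF(z)\diag z$. The solution of
\eqref{AB} is independent of $x$, and \eqref{green} gives
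\[
A|_{\tau=0}=\sum_{j\ge1}\frac{(-1)^j}2h^{2j}
\Big(\int_0^\infty e^{-\tau}\,\Gamma^{j-1}(e^{-\tau})\,d\tau\Big)J^j\gamma .
\]
By Lemma~\ref{lem:observer}, $\be_1^\top J^j=\be_1^\top\wt J^j$ for all $j$.
Hence $\be_1^\top J^jD_z\bar F=0$ for all $j\ge0$, first on an open set and then
on $\R^n$ by analyticity. Suppose that $\bar F\ne0$, and let $H$ be its nonzero
homogeneous Taylor term of lowest degree. This degree is positive. Taking the
terms of lowest degree gives
\begin{equation}\label{markov}
\be_1^\top(D_zF(0)\diag z)^jD_zH=0\qquad(j\ge0).
\end{equation}
Thus $H_1=0$. Let $V_j$ be the layers at $z=0$, and suppose that $H_l=0$ on all
layers before $V_j$. Then \eqref{markov} reads
\[
\sum_{k\in V_j}z_kP_k\,dH_k=0,
\]
where $P_k$ is a polynomial in the variables of the earlier layers. It is not
zero, because distinct shortest paths from $1$ to $k$ contribute distinct
monomials. Apply Lemma~\ref{lem:GD} to the polynomials $P_kH_k$ in the variables
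$(z_k)_{k\in V_j}$. It shows that $H_k$ does not depend on these variables.
Comparing the coefficients of $z_k$ in the last display now gives $dH_k=0$, so
$H_k=0$. By induction $H=0$, a contradiction.
\end{proof}

\subsection{Masses bounded away from zero}

Both proofs follow rays down to zero density. Without access to small masses,
the Gibbs--Duhem relation produces a true ambiguity.

\begin{proposition}\label{prop:GD}
Let $n\ge3$, and let $\Omega$ be a nonempty open set with compact closure in
$(0,\infty)^n$. For $\eta\ge0$, take $G=0$ and smooth state-independent costs
given near $\overline\Omega$ by
\[
F_k^\eta(z)=z_1+\dots+z_n+\eta\,\partial_k\Phi(z),\qquad
\Phi(z)=\sqrt{z_2^2+z_3^2}.
\]
The uniform equilibria with masses in $\Omega$ are nondegenerate, and all these
games agree to order one on $\Omega$.
\end{proposition}

\begin{proof}
The uniform equilibrium is $m=z$, $u=(T-t)F^\eta(z)$. Its linearized operator
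is a compact perturbation, by the term $D_zF^\eta\mu$, of a triangular
isomorphism. It is therefore enough to show that its kernel is trivial. If
$(v,\mu)$ solves \eqref{lin} with $\mu(0)=0$ and $v(T)=0$, then integrating
$\frac d{dt}\int v\cdot\mu\,dx$ over $(0,T)$ gives
\[
\int_Q\Big(\mu\cdot D_zF^\eta\mu+\sum_kz_k|\nabla v_k|^2\Big)\,dx\,dt=0 .
\]
Since $\Phi$ is convex, $D_zF^\eta$ is positive semidefinite. Hence
$\nabla v=0$, then $\mu=0$, and then $v=0$.

The value $u_1(\cdot,0)=T\sum_kz_k$ does not depend on $\eta$. For a solution of
\eqref{lin} with $\mu(0)=f$ and $v(T)=0$, put $\varrho=\sum_k\mu_k$ and
$U=\sum_kz_kv_k$. By homogeneity, $\sum_kz_k\partial_k\partial_l\Phi=0$, and so
\[
-\partial_tU-\Delta U=\Big(\sum_kz_k\Big)\varrho,\qquad
\partial_t\varrho-\Delta\varrho=\Delta U,\qquad
-\partial_tv_1-\Delta v_1=\varrho .
\]
This closed system and its initial and terminal values do not involve $\eta$.
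Its solution is unique by the same energy argument. Thus $v_1$ is independent
of $\eta$.
\end{proof}

For small $\eta$, all the couplings in this example are positive on $\Omega$.
The order two in Theorem~\ref{thm:main}(iii) is therefore optimal for every
$n\ge3$. Since all populations have the same cost when $\eta=0$, first-order
data away from zero cannot even decide whether the populations differ.

\section{Concluding remarks}\label{sec:end}

For the running costs of reachable populations in \eqref{mfg}, the worst-case
order of linearization at uniform densities is exactly $\lceil n/2\rceil$ when
$n\ge2$. Distance from the observer does not by itself raise the order: by
Theorem~\ref{thm:main}(ii), one wave suffices for a chain of any length. The
order grows because the responses of populations in the same layer can cancel.

Three questions are left open. For even $n$, our bound for the terminal costs
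exceeds the lower bound by one, and we do not know whether this gap can be
closed in the small-mass setting. Our notion of reachability requires all the
couplings of a chain to be running-cost couplings that are active at the same
point $(x,z)$. We prove no bound on the order for chains that pass through
terminal costs or whose links are active in disjoint regions. Finally, the
proofs use exact data at arbitrarily high frequencies, and it would be useful to
know how accurately the costs can be recovered from a bounded range of
frequencies.

{\small
\begin{thebibliography}{99}

\bibitem{AN} S.~Agmon and L.~Nirenberg, Lower bounds and uniqueness theorems for
solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl.
Math.} 20 (1967), 207--229.

\bibitem{AVHM} R.~Anantharaman, R.~Vizuete, J.~M.~Hendrickx and A.~Mauroy,
Identification of nonlinear acyclic networks in continuous time from nonzero
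initial conditions and full excitations, arXiv:2603.03943.

\bibitem{FO} A.~Feizmohammadi and L.~Oksanen, An inverse problem for a
semi-linear elliptic equation in Riemannian geometries, \emph{J. Differential
Equations} 269 (2020), 4683--4719.

\bibitem{Gueant} O.~Gu\'eant, Mean field games equations with quadratic
Hamiltonian: a specific approach, \emph{Math. Models Methods Appl. Sci.} 22
(2012), 1250022.

\bibitem{HGB} J.~M.~Hendrickx, M.~Gevers and A.~S.~Bazanella, Identifiability of
dynamical networks with partial node measurements, \emph{IEEE Trans. Automat.
Control} 64 (2019), 2240--2253.

\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{Isakov} V.~Isakov, On uniqueness in inverse problems for semilinear
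parabolic equations, \emph{Arch. Rational Mech. Anal.} 124 (1993), 1--12.

\bibitem{KV} R.~Kohn and M.~Vogelius, Determining conductivity by boundary
measurements, \emph{Comm. Pure Appl. Math.} 37 (1984), 289--298.

\bibitem{KLU} Y.~Kurylev, M.~Lassas and G.~Uhlmann, Inverse problems for
Lorentzian manifolds and non-linear hyperbolic equations, \emph{Invent. Math.}
212 (2018), 781--857.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, American
Mathematical Society, 1968.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.}
2 (2007), 229--260.

\bibitem{LLLS} M.~Lassas, T.~Liimatainen, Y.-H.~Lin and M.~Salo, Inverse problems
for elliptic equations with power type nonlinearities, \emph{J. Math. Pures
Appl.} 145 (2021), 44--82.

\bibitem{LiLiuLo} Y.~Li, H.~Liu and C.~W.~K.~Lo, On inverse problems in
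multi-population aggregation models, arXiv:2404.09837.

\bibitem{LLZ} H.~Liu, C.~W.~K.~Lo and S.~Zhang, \emph{Inverse Problems for Mean
Field Games}, arXiv:2503.14914.

\bibitem{LMZ} H.~Liu, C.~Mou and S.~Zhang, Inverse problems for mean field games,
\emph{Inverse Problems} 39 (2023), 085003.

\bibitem{Ren} K.~Ren, An excursion into inverse problems for nonlinear PDEs,
arXiv:2612.44036.

\bibitem{RSW} K.~Ren, N.~Soedjak and K.~Wang, Unique determination of cost
functions in a multipopulation mean field game model, arXiv:2312.01622.

\bibitem{RSWZ} K.~Ren, N.~Soedjak, K.~Wang and H.~Zhai, Reconstructing a
state-independent cost function in a mean-field game model, arXiv:2402.09297.

\bibitem{Sun} Z.~Sun, On a quasilinear inverse boundary value problem,
\emph{Math. Z.} 221 (1996), 293--305.

\bibitem{SU} J.~Sylvester and G.~Uhlmann, Inverse boundary value problems at the
boundary---continuous dependence, \emph{Comm. Pure Appl. Math.} 41 (1988),
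197--219.

\bibitem{VH} R.~Vizuete and J.~M.~Hendrickx, Nonlinear network identifiability:
the static case, arXiv:2309.06854.

\end{thebibliography}
}

\end{document}
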